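# The Minimax Rate for the Causal Mann-Whitney-Wilcoxon Effect, and When a Between-Subject Outcome Model Is Needed

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Doubly robust versions of the Mann-Whitney-Wilcoxon rank sum test (MWWRST) combine a propensity score with an outcome regression for pairs of subjects. The efficient influence function of the causal effect, however, involves only two within-subject regressions of rank scores. We determine whether modeling these two regressions is enough.

Suppose that there are $d$ covariates, that their density and the propensity score have Hölder smoothness $\alpha$, and that the two regressions have smoothness $\beta$. For all $\alpha,\beta>0$, we prove that the minimax rate is

$$n^{-1/2}+n^{-2(\alpha+\beta)/(d+2\alpha+2\beta)}+n^{-4\alpha/(d+2\alpha)}.$$

The last term remains even when both regressions are known to be constant. Root-$n$ estimation therefore requires $\alpha\ge d/6$, in addition to the condition $\alpha+\beta\ge d/2$ known for mean effects. The new requirement disappears when the between-subject regression is smooth. The optimal estimator uses outcomes only through their ranks, and it is asymptotically efficient when both inequalities are strict.

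**KEYWORDS**

Double Robustness, Functional Response Models, Higher-Order Bias Correction, Minimax Rate, Placement Values, Probabilistic Index

## 1. Introduction

A causal version of the Mann-Whitney-Wilcoxon rank sum test (MWWRST) compares the treated outcome of one subject with the control outcome of another. In an observational study this comparison must be adjusted for confounders. For a mean effect, it is clear which feature of the outcome should be modeled, namely its conditional mean. For a rank effect there are several candidates.

Wu et al. (2014) [1] used inverse probability weighting (IPW) and no outcome model. Mao (2018) [2], Zhang et al. (2019) [3] and Ai et al. (2020) [4] developed doubly robust or efficient procedures. Chen et al. (2024) [5] argued against parametric outcome distributions. They modeled only the probability that one subject's outcome precedes another's, given the covariates of both, and treated this between-subject regression as a functional response model. Recent work extends doubly robust pairwise methods to prioritized, longitudinal and censored outcomes [6–8]. These papers give sufficient conditions for particular estimators. To our knowledge, none determines which conditions are necessary.

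For mean effects much more is known. With propensity smoothness $\alpha$ and regression smoothness $\beta$ in dimension $d$, Robins et al. (2009) [9] showed that root-$n$ estimation requires $\alpha+\beta\ge d/2$. Robins et al. (2017) [10] reached this boundary with higher-order estimators. Thus a sufficiently smooth outcome regression compensates for an arbitrarily rough propensity score.

The efficient influence function for the MWWRST has the same form as that for a mean, with each outcome replaced by a rank score. This suggests that two ordinary regressions of these scores could replace the model for pairs. In this paper, we show that they can do so exactly when the propensity score is smooth enough. We find the minimax rate for every $\alpha,\beta>0$, with no logarithmic gap. In the region $\alpha+\beta\ge d/2$ the conclusions are as follows.

| Effect | Regressions assumed smooth | Minimax rate |
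|---|---|---|
| Mean [9, 10] | Within-subject | $n^{-1/2}$ |
| MWWRST (Theorem 1) | Within-subject | $n^{-1/2}+n^{-4\alpha/(d+2\alpha)}$ |
| MWWRST (Theorem 3) | Between-subject | $n^{-1/2}$ |

In this region, the between-subject assumption improves the rate if and only if $\alpha<d/6$.

Several of our tools are established. The lower bounds use random-sign mixtures, as in Birgé and Massart (1995) [11] and in [9]. The weights use higher-order corrections [10] computed on separate folds, as in Newey and Robins (2018) [12]. Fitting a regression at a preliminary estimate of its response resembles the localization of Kallus et al. (2024) [13].

The main new step concerns the rank scores. They are unknown, and errors in them make their regressions rough. Correcting for this roughness in the usual way costs too much variance. We instead estimate the roughness and adjust the scores to reduce it. Smoothness of the regression in one treatment group then supplies information about the counterfactual distribution of the other.

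Section 2 defines the effect and the two models. Section 3 constructs the estimator, and Section 4 states the main theorems. Section 5 gives an example in which correct within-subject models do not protect against confounding. Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Causal Effect and Outcome Regressions for the Rank Sum Test

We observe independent and identically distributed $(w_i,z_i,y_i)$, $1\le i\le n$. Here $w_i\in[0,1]^d$, $z_i\in\{0,1\}$, and $y_i=y_{iz_i}$ for potential outcomes $(y_{i1},y_{i0})$. We assume that $y_{ik}\perp z_i\mid w_i$ and that $y_i$ has a continuous distribution function. No moments are required. The causal effect is

$$\delta=\Pr(y_{i1}\le y_{j0}),\qquad i\ne j.$$

Let $f$ be the covariate density and $\pi(w)$ the propensity score. Put

$$p_1=f\pi,\qquad p_0=f(1-\pi),\qquad a_k=f/p_k,$$

so that $a_k$ is the inverse probability weight for group $k$.

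The **between-subject regression** of [3, 5] is

$$g(w,w')=\Pr(y_{i1}\le y_{j0}\mid w_i=w,\ w_j=w').$$

The rank scores, or placement values [14], are $S_1(y)=\Pr(y\le y_{j0})$ and $S_0(y)=\Pr(y_{j1}\le y)$. The **within-subject regressions** are

$$m_k(w)=E\{S_k(y_{ik})\mid w_i=w\},\qquad k=0,1.$$

They are the two margins of $g$ with respect to $f$, and each has mean $\delta$. The nonparametric efficient influence function [2–4] is

$$\varphi(w,z,y)=\sum_{k=0}^1\Big[m_k(w)-\delta+I(z=k)a_k(w)\{S_k(y)-m_k(w)\}\Big].\tag{1}$$

The interaction $g-m_1-m_0+\delta$ does not appear in (1), but it affects the bias. Take fixed working functions $\pi^*$ and $g^*$, and put $c_1=\pi/\pi^*$ and $c_0=(1-\pi)/(1-\pi^*)$. The doubly robust U-statistic of [5] has bias $E[\{c_1(w_i)c_0(w_j)-1\}(g-g^*)(w_i,w_j)]$. Even if $g^*$ has exactly the right margins, this leaves

$$E\big[\{c_1(w_i)-1\}\{c_0(w_j)-1\}(g-g^*)(w_i,w_j)\big].$$

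We ask how much of this error any estimator must incur.

Let $H^\alpha(L)$ be the Hölder ball on $[0,1]^d$. Its members have derivatives through order $\lceil\alpha\rceil-1$ bounded by $L$, and the highest of these are Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$. Fix $\alpha,\beta>0$, $L\ge1$ and $0<c<1/2$. Both of our models require

$$p_k\in H^\alpha(L),\qquad p_k\ge c,\qquad k=0,1.\tag{2}$$

They differ in their assumptions on the outcome.

- The within-subject model $\mathcal W$ requires $m_0,m_1\in H^\beta(L)$.
- The between-subject model $\mathcal B$ requires $g(\cdot,w'),g(w,\cdot)\in H^\beta(L)$ for all $w,w'$.

Thus $\mathcal B\subset\mathcal W$. The model $\mathcal W$ is the direct analogue of the usual model for means, since the only outcome regressions it restricts are those in the influence function.

## 3. A Rate-Optimal Estimator for the Rank Sum Test

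Put $s=\alpha/d$, $t=\beta/d$ and $\bar s=\min(s,1/4)$. Define

$$\rho=\min\left\{\frac{2(s+t)}{1+2s+2t},\ \frac{4s}{1+2s},\ \frac59\right\},\qquad r=n^{-\rho},\tag{3}$$

$$K_2=n^{3/2-\rho},\qquad K_1=\max(K_2,n^{2-2\rho}),\qquad K_0=n^{2/(1+2s)}.$$

The number $5/9$ is only a convenient cap above $1/2$. Every resolution $K$ is rounded up to a power of $2^d$.

Partition $[0,1]^d$ into $K$ equal dyadic cubes. Let $\Pi_K$ be the Lebesgue $L^2$ projection onto functions that are polynomials of degree at most $\alpha+\beta$ on each cube. We use the same symbol for an operator and its kernel.

Split the sample into ten equal folds, discarding at most nine observations. Write $\mathbb P_l$ for an average over fold $l$.

Use the order statistics of fold 1 to divide the real line into $M=\lceil n^{3/4}\rceil$ intervals with counts as equal as possible. In the other folds, replace an outcome in interval $j$ by an independent uniform draw from $((j-1)/M,j/M)$. In the rest of this section, $y$ denotes this transformed outcome.

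The Fourier series of the sawtooth function gives, in $L^2([0,1]^2)$,

$$I(y\le y')=\Big(\frac12-y\Big)+y'+\sum_{l\ge1}\frac{\sin\{2\pi l(y'-y)\}}{\pi l}=\sum_{j\ge1}\lambda_je_{1j}(y)e_{0j}(y').\tag{4}$$

In this display $\pi$ is the circle constant, and the last expression comes from expanding each sine. The terms satisfy

$$|\lambda_j|\le C/j,\qquad |e_{kj}|\le1,\qquad \sum_j\langle e_{kj},\phi\rangle^2\le C\|\phi\|_2^2\quad(\phi\in L^2[0,1]).\tag{5}$$

Let $\mu_{kj}=Ee_{kj}(y_{ik})$ and $\mu_k=(\mu_{kj})_{j\le n}$. For $\nu\in\mathbb R^n$, put

$$S_k^\nu(y)=\sum_{j\le n}\lambda_j\nu_je_{kj}(y),\qquad \|\nu\|_*^2=\sum_{j\le n}j^{-3/4}\nu_j^2.$$

Up to truncation, the correct score for group $k$ corresponds to $\nu=\mu_{1-k}$.

### *3.1. Inverse Probability Weighting Estimator*

On fold 2, compute the projection estimator $\mathbb P_2\{I(z=k)\Pi_K(\cdot,w)\}$ of $p_k$, with $K=n^{1/(1+2s)}$. Let $\widehat p_k$ be its nearest point in $L^6$ among the functions satisfying (2). Put $\widehat a_k=(\widehat p_0+\widehat p_1)/\widehat p_k$.

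We omit the group index when it is fixed. Define

$$\xi=\frac{f-\widehat ap}{\widehat p},\qquad \zeta=1-\frac p{\widehat p}.$$

Since $\xi=(1-\zeta)(a-\widehat a)$, we have

$$a=\widehat a+\xi+\zeta(a-\widehat a)=\widehat a+\xi+\xi\zeta+\zeta^2(a-\widehat a).\tag{6}$$

On a new fold $l$, conditionally unbiased estimators of $\Pi_K\xi$ and $\Pi_K\zeta$ are

$$\widehat\xi_K^{(l)}=\mathbb P_l\left[\Pi_K(\cdot,w)\frac{1-I(z=k)\widehat a(w)}{\widehat p(w)}\right],\qquad 
\widehat\zeta_K^{(l)}=1-\mathbb P_l\left[\Pi_K(\cdot,w)\frac{I(z=k)}{\widehat p(w)}\right].$$

For $N\le j<2N$, where $N$ is a power of two, set $K(N)=(n^2/N)^{1/(1+2\bar s)}$ and

$$\widehat\mu_{kj}=\mathbb P_4\Big[I(z=k)\{\widehat a+\widehat\xi^{(3)}_{K(N)}\}(w)\,e_{kj}(y)\Big].\tag{7}$$

### *3.2. Outcome Regression and Adjustment of the Scores*

In group $k$ of fold 5, regress $S_k^{\widehat\mu_{1-k}}(y)$ on $w$ by least squares in the range of $\Pi_K$, with $K=n^{1/(1+2t)}$. Truncate both the responses and the fit to $[0,1]$. Let $\widehat m_k$ be the nearest point in $L^2$ of $H^\beta(L)$ to this fit.

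A candidate score has the residual function

$$q^\nu(w)=p_k(w)\big[E\{S_k^\nu(y_{ik})\mid w_i=w\}-\widehat m_k(w)\big].$$

At $\nu=\mu_{1-k}$ this function varies little at fine scales. We use this fact to improve $\widehat\mu_{1-k}$.

Suppose that $s<1/4$. Write $K_1=2^{d\ell_1}$, $K_0=2^{d\ell_0}$ and $D_\ell=\Pi_{2^{d\ell}}-\Pi_{2^{d(\ell-1)}}$. Define

$$\Lambda=\sum_{\ell_1<\ell\le\ell_0}\tau_\ell\,2^{-2\alpha\ell}D_\ell,\qquad 
\tau_\ell=\min(\ell-\ell_1,\ \ell_0+1-\ell)^2.$$

The roughness $R(\nu)=\langle q^\nu,\Lambda q^\nu\rangle$ controls the confounding bias at these scales. Let $\widehat R(\nu)$ be the average, over $i$ in fold 6 and $j$ in fold 7, of

$$I(z_i=z_j=k)\,\Lambda(w_i,w_j)\{S_k^\nu(y_i)-\widehat m_k(w_i)\}\{S_k^\nu(y_j)-\widehat m_k(w_j)\}.$$

This is conditionally unbiased for $R(\nu)$. Set

$$\widetilde\mu_{1-k}=\arg\min_\nu\Big\{\widehat R(\nu)+r\|\nu-\widehat\mu_{1-k}\|_*^2\Big\}.\tag{8}$$

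The criterion is quadratic, so (8) amounts to solving a linear system. If the criterion is not strictly convex, or if $s\ge1/4$, set $\widetilde\mu_{1-k}=\widehat\mu_{1-k}$.

### *3.3. Combined Estimator*

For each group, define the adjusted score and the corrected weight by

$$\widetilde S_k=S_k^{\widetilde\mu_{1-k}},\qquad 
\widetilde a_k=\widehat a_k+\widehat\xi^{(8)}_{K_1}+\widehat\xi^{(8)}_{K_2}\widehat\zeta^{(9)}_{K_2}.$$

Put

$$\widetilde\varphi_k=\widehat m_k(w)+I(z=k)\widetilde a_k(w)\{\widetilde S_k(y)-\widehat m_k(w)\},$$

and compute

$$\mathbb P_{10}(\widetilde\varphi_1+\widetilde\varphi_0)-\sum_{j\le n}\lambda_j\widetilde\mu_{1j}\widetilde\mu_{0j}.\tag{9}$$

Our estimator $\widehat\delta$ is the average of (9) over the ten cyclic rotations of the folds. Let $\widehat\sigma^2$ be the corresponding average of the sample variances of $\widetilde\varphi_1+\widetilde\varphi_0$ on the last fold.

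## 4. Minimax Rates and Inference

For a model $\mathcal M$, write

$$\mathfrak R_n(\mathcal M)=\inf_T\sup_{P\in\mathcal M}E_P|T-\delta(P)|,$$

where the infimum is over all estimators, randomized or not. Constants below depend only on $d,\alpha,\beta,L$ and $c$.

**Theorem 1.** For all $\alpha,\beta>0$,

$$\mathfrak R_n(\mathcal W)\asymp n^{-1/2}+n^{-2(\alpha+\beta)/(d+2\alpha+2\beta)}+n^{-4\alpha/(d+2\alpha)}.\tag{10}$$

The rate is attained by $\widehat\delta$ truncated to $[0,1]$. The first and third terms remain lower bounds when $f$ is known to be uniform and $m_0,m_1$ are known to be constant. In particular, root-$n$ estimation over $\mathcal W$ is possible if and only if

$$\alpha+\beta\ge d/2\quad\text{and}\quad\alpha\ge d/6.$$

Step (8) is what allows our proof to reach $d/6$. Without it, the bias bound at resolution $K_1\asymp n$ contains $n^{-s-2s/(1+2s)}$. That term is $O(n^{-1/2})$ only for $s\ge(\sqrt2-1)/2\approx0.207$.

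**Theorem 2.** If $\alpha+\beta>d/2$ and $\alpha>d/6$, then, uniformly over $\mathcal W$,

$$\widehat\delta-\delta=\frac1n\sum_{i=1}^n\varphi(w_i,z_i,y_i)+o_p(n^{-1/2}),\qquad \widehat\sigma^2-E\varphi^2=o_p(1).$$

Since $\varphi$ is bounded, $\sqrt n(\widehat\delta-\delta)/\widehat\sigma$ is asymptotically standard normal, uniformly over laws with $E\varphi^2$ bounded away from zero. This gives a test of $\delta=1/2$ that does not require equal outcome distributions, based on an estimator that attains the nonparametric variance bound.

**Theorem 3.** For all $\alpha,\beta>0$, we have $\mathfrak R_n(\mathcal B)\asymp n^{-1/2}$ if and only if $\alpha+\beta\ge d/2$.

For example, take $d=12$, $\alpha=1$ and any $\beta\ge5$. The optimal rate is $n^{-1/2}$ under the between-subject model and $n^{-2/7}$ under the within-subject model.

## 5. Application

We now construct confounded studies in which both within-subject regressions are constant. They show how double robustness can fail, and they supply the new lower bound.

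For functions on $[0,1]$, put

$$\Omega(\phi,\psi)=\iint_{y\le y'}\phi(y)\psi(y')\,dy\,dy'.$$

Then $\Omega(\phi,\psi)+\Omega(\psi,\phi)=\int\phi\int\psi$ and $\Omega(1,\psi)=\int y\psi(y)\,dy$.

Choose a bounded $\chi$ supported on $[0,1/2]$, with $\int\chi=0$ and $\int y\chi=1$. Let $\phi_1$ and $\phi_0$ be the Legendre polynomials of degrees two and three on $[1/2,1]$. Extend them by zero and scale them to have maximum absolute value $1/4$. Then

$$\int\phi_k=\Omega(1,\phi_k)=\Omega(\chi,\phi_k)=\Omega(\chi,\chi)=0,\qquad \kappa:=\Omega(\phi_1,\phi_0)\ne0.$$

The last assertion follows from the identity $\int_{-1}^xP_2=\{P_3(x)-P_1(x)\}/5$.

Let $B\ne0$ be a smooth function supported inside the unit cube, with $|B|\le1$, that changes sign under reflection of the first coordinate about $1/2$. Let $\sigma(w)$ consist of a copy of $\pm B$, rescaled in its argument, on each of $K$ dyadic cubes. The signs are arbitrary. Give $(w,z,y)$ the density

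$$\frac12\{1+\sigma(w)T(z,y)\},\qquad T(z,y)=\eta(2z-1)+\psi_z(y),\tag{11}$$

where $\eta\ge0$, $\int\psi_z=0$ and $|T|\le1/2$.

Under (11), $f=1$ and $\pi=(1+\eta\sigma)/2$. The conditional outcome densities are $1+b_k(w)\psi_k(y)$, where

$$b_1=\frac{\sigma}{1+\eta\sigma},\qquad b_0=\frac{\sigma}{1-\eta\sigma}.$$

For every choice of signs,

$$\int b_0=-\int b_1=A,\qquad A=\eta\int\frac{B^2}{1-\eta^2B^2}\asymp\eta.$$

Now take $\psi_k=\phi_k+A\kappa\chi$, which is admissible for small $\eta$, and call the resulting function $T_\eta$. Bilinearity gives

$$g(w,w')=\frac12+\kappa A^2+\kappa\{b_1(w)+A\}\{b_0(w')-A\}.$$

Both factors in the last term integrate to zero. Hence

$$m_1\equiv m_0\equiv\delta=\frac12+\kappa A^2.\tag{12}$$

Intercept-only models for both within-subject regressions are therefore correct. Yet the observed outcomes are uniform in each group. The usual MWWRST statistic converges to $1/2$, and so does its augmented version with fitted intercept-only working models. No other estimator removes this error uniformly.

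**Proposition 1.** There is a constant $c_*>0$ with the following property. Over laws with uniform covariates, $1/4\le\pi\le3/4$ and constant $m_0,m_1$, the minimax risk for $\delta$ is at least $c_*$ at every sample size.

In contrast, if $g$ is constant, the unadjusted statistic is root-$n$ consistent for every such propensity score.

## 6. Discussion

Smoothness of the regressions in the efficient influence function does not give the MWWRST the protection that it gives a mean effect. The remaining error is of order $n^{-4\alpha/(d+2\alpha)}$. This supports the choice in [3, 5] to model pairs of subjects, and it identifies when that choice is necessary for root-$n$ estimation.

Our estimator uses the smoothness indices, and (2) requires smoothness of the covariate density as well as the propensity score. When $\alpha+\beta<d/2$, we obtain the exact rate over $\mathcal B$ only where the second term of (10) dominates. We have not determined the rate when the interaction in $g$ has intermediate smoothness. Finally, the ten folds were chosen to simplify the proofs, and we have not studied finite-sample performance.

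## Appendix A

We write $\lesssim$ for inequality up to a constant and $\|\cdot\|$ for the Lebesgue $L^2$ norm. It suffices to consider large $n$.

## 1. Preliminary bounds

Put

$$\varepsilon_p=n^{-s/(1+2s)},\qquad \varepsilon_m=n^{-t/(1+2t)},\qquad \varepsilon=n^{-2\bar s/(1+2\bar s)}.$$

**Lemma 1.**

(a) $K_2^{-s}\le\varepsilon_p$ and $\varepsilon_p^4\le\varepsilon^2\le r$.

(b) Each of $K_1^{-s-t}$, $K_2^{-2s}\varepsilon_m$, $K_2^{-s-t}\varepsilon_p$ and $\varepsilon_p^3\varepsilon_m$ is at most $r$.

(c) If $s\ge1/4$, then $K_2^{-s}\varepsilon\le r$. If $s<1/4$, then $K_1\le K_0$ and $K_2^{-4s}/n+K_0^{1-4s}/n^2\lesssim r^3$.

*Proof.* (a) We have $3/2-\rho\ge1/(1+2s)$. This is clear if $\rho\le1/2$. Otherwise $s>1/6$, and the two sides are at least $17/18$ and at most $3/4$, respectively. The other inequalities follow from (3).

(b) Put $x=s+t$ and $t'=t/(1+2t)$. The first bound follows from $\rho\le2x/(1+2x)$.

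The second requires $\rho(1+2s)\le3s+t'$. If $t'\ge s$, use $\rho(1+2s)\le4s$. Otherwise,

$$\rho(1+2s)\le\frac{2x(1+2s)}{1+2x}=2s+\frac{2t}{1+2x}\le2s+2t'\le3s+t'.$$

Suppose that $t\ge s$. The third bound follows from the second, since $\varepsilon_p/\varepsilon_m\le n^{(t-s)/(1+2s)}\le K_2^{t-s}$. The fourth follows from $\varepsilon_m\le\varepsilon_p$.

Suppose that $t<s$. The third bound follows from

$$\rho(1+x)\le x+\frac{x}{1+2x}\le\frac{3x}2+\frac{s}{1+2s}.$$

For the fourth, $\varepsilon_p^3\varepsilon_m\le\varepsilon_p^2\varepsilon_m^2\le n^{-2x/(1+2x)}$.

(c) For $s\ge1/4$, we have $K_2^{-s}\varepsilon\le n^{-17/72-1/3}\le n^{-5/9}$.

For $s<1/4$, we have $\rho\ge2s/(1+2s)$. Before rounding, this gives $K_1\le\max(n,n^{2-2\rho})\le K_0$. Next,

$$\rho(3+4s)=\tfrac32\rho(1+2s)+\rho(\tfrac32+s)\le6s+1,$$

which gives $K_2^{-4s}/n\le r^3$. Finally, $K_0^{1-4s}/n^2\asymp\varepsilon^6\le r^3$. ∎

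The kernel of $\Pi_K$ is bounded by $CK$ and vanishes unless its arguments share a cube. Thus $\Pi_K$ is uniformly bounded on $L^\infty$. For $\phi\in H^\alpha(C)$ and $v\in H^\beta(C)$, Taylor approximation gives

$$\|\phi-\Pi_K\phi\|_\infty\lesssim K^{-s},\qquad 
\|(I-\Pi_K)(\phi v)\|\lesssim K^{-s}\|v\|+K^{-t}(\|\phi\|+K^{-s}).\tag{13}$$

For the second bound, let $P$ and $Q$ be the piecewise Taylor polynomials of $\phi$ and $v$. Then $PQ$ is in the range of $\Pi_K$, and $\phi v-PQ=(\phi-P)v+P(v-Q)$.

We also need variance bounds. Let $V$ be the empirical measure of the covariates in one fold, with each point weighted by a bounded function of its observation. Since $f$ is bounded, $V$ has a bounded mean density $\bar V$. Moreover,

$$\operatorname{Var}\langle\phi,V\rangle\lesssim\|\phi\|^2/n,\qquad \sup_w\operatorname{Var}\{(\Pi_KV)(w)\}\lesssim K/n.\tag{14}$$

Let $V'$ be an independent measure of the same kind, and let $\Gamma$ be a symmetric finite-rank operator. Applying (14) to the eigenfunctions of $\Gamma$ gives $E\|\Gamma V'\|^2\lesssim\|\Gamma\bar V'\|^2+\|\Gamma\|_{\rm HS}^2/n$. Conditioning on $V'$ then yields

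$$\operatorname{Var}\langle V,\Gamma V'\rangle\lesssim\|\Gamma\|_{\rm op}^2/n+\|\Gamma\|_{\rm HS}^2/n^2.\tag{15}$$

## 2. Proof of the upper bound in Theorem 1 and of Theorem 2

We first analyze one rotation (9).

### 2.1. The rank transformation

Under the observed outcome law, the probability of each interval formed from fold 1 has a beta distribution. Its mean is $(1+o(1))/M$, and its first parameter is of order $n^{1/4}$. A binomial tail bound shows that all these probabilities are at most $2/M$, except on an event of probability $o(1/n)$. We condition on fold 1 outside this event.

By (2), each counterfactual marginal law is bounded by a constant multiple of the observed outcome law. The transformed potential outcomes therefore have bounded marginal densities.

The transformation changes a comparison only when both outcomes lie in the same interval. Thus it changes $\delta$, and the rank score of every subject, by $O(1/M)$.

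By (5), $\sum_j\mu_{kj}^2\lesssim1$. Truncating (4) after $n$ terms therefore changes the effect by $O(1/n)$, and the scores uniformly by $O(n^{-1/2})$. With $\delta$ and $m_k$ still denoting the original quantities, we obtain

$$\Big|\delta-\sum_{j\le n}\lambda_j\mu_{1j}\mu_{0j}\Big|\lesssim n^{-3/4}.\tag{16}$$

Since $\sum_j\lambda_j^2j^{3/4}<\infty$, the Cauchy–Schwarz inequality gives

$$\|S_k^\nu\|_\infty\lesssim\|\nu\|_*,\qquad \Big|\sum_{j\le n}\lambda_j\nu_j\nu_j'\Big|\lesssim\|\nu\|_*\|\nu'\|_*.\tag{17}$$

Fix $k$. Define $v=m_k-\widehat m_k$ and $u^\nu(w)=E\{S_k^\nu(y_{ik})\mid w_i=w\}-m_k(w)$. Then $v\in H^\beta(2L)$ and

$$q^\nu=p(v+u^\nu),\qquad \|u^\nu\|_\infty\lesssim\|\nu-\mu_{1-k}\|_*+n^{-1/2}.\tag{18}$$

### 2.2. The preliminary estimators

Put $\Delta_p=\sum_k\|\widehat p_k-p_k\|_6$. Rosenthal's inequality and (13) give

$$E\Delta_p^b\le C_b\varepsilon_p^b\qquad\text{for every fixed }b>0.\tag{19}$$

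Here we used that passing to a nearest point of a set containing $p_k$ at most doubles the error. The functions $\xi$ and $\zeta$ lie in a fixed Hölder ball of order $\alpha$. The $L^6$ norms of $\xi$, $\zeta$ and $a-\widehat a$ are $O(\Delta_p)$.

Consider a block $N\le j<2N$ in (7), and condition on fold 2. By (6), the bias of $\widehat\mu_{kj}$ is $-E\{\beta_N(w_i)e_{kj}(y_{ik})\}$, where

$$\beta_N=\{\xi-\Pi_{K(N)}\xi+\zeta(a-\widehat a)\}/a.$$

Apply (5) to the product of $E\{\beta_N(w_i)\mid y_{ik}=y\}$ and the bounded density of $y_{ik}$. By Jensen's inequality, the sum of the squared biases over the block is

$$\lesssim\|\beta_N\|^2\lesssim K(N)^{-2\bar s}+\Delta_p^4.$$

By (14) and (15), each variance is $O\{1/n+K(N)/n^2\}$. The total mean squared error of the block is therefore

$$\lesssim\varepsilon^2N^{2\bar s/(1+2\bar s)}+N/n\le\varepsilon^2N^{1/3}+N/n.$$

Multiply by $N^{-3/4}$ and sum over dyadic $N\le n$. Since $\varepsilon^2\ge n^{-2/3}$,

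$$E\|\widehat\mu_k-\mu_k\|_*^2\lesssim\varepsilon^2+n^{-3/4}\lesssim\varepsilon^2.\tag{20}$$

Next consider the regression on fold 5. The regression function of the truncated response differs uniformly from $m_k$ by $O(\|\widehat\mu_{1-k}-\mu_{1-k}\|_*+n^{-1/2})$.

By Bernstein's inequality, all eigenvalues of the empirical Gram matrices on the cubes lie in $[c/2,2L]$, except with probability $o(1/n)$. On this event the fit is a linear smoother that reproduces polynomials. Its absolute weights have bounded sum, and its squared weights have sum $O(K/n)$. Hence

$$E\|v\|^2\lesssim\varepsilon_m^2+\varepsilon^2\le\varepsilon_m^2+r.\tag{21}$$

For every $K\ge K_1$, (13), (21) and Lemma 1 now imply

$$K^{-2s}E\|(I-\Pi_K)(pv)\|^2\lesssim K^{-2s-2t}+K^{-4s}(\varepsilon_m^2+r)\lesssim r^2.\tag{22}$$

### 2.3. The adjusted scores

**Lemma 2.** There is an event $\mathcal G$, determined by folds 1–7, such that $\Pr(\mathcal G^c)\lesssim r$ and, for both groups,

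$$E\big(1_{\mathcal G}\|\widetilde\mu_{1-k}-\mu_{1-k}\|_*^2\big)\lesssim r.$$

If $s<1/4$, then also $E\{1_{\mathcal G}R(\widetilde\mu_{1-k})\}\lesssim r^2$.

*Proof.* For $s\ge1/4$, use (20). Suppose that $s<1/4$, and omit the index $1-k$.

The $D_\ell$ are mutually orthogonal projections of rank $O(2^{d\ell})$. Since $d>4\alpha$,

$$\|\Lambda\|_{\rm op}\lesssim K_1^{-2s},\qquad 
\|\Lambda\|_{\rm HS}^2\lesssim\sum_{\ell\le\ell_0}(\ell_0+1-\ell)^4\,2^{(d-4\alpha)\ell}\lesssim K_0^{1-4s}.\tag{23}$$

Also $\Lambda\Pi_{K_1}=0$. Thus (18) and (22) give

$$ER(\mu)\lesssim r^2+K_1^{-2s}/n\lesssim r^2,\tag{24}$$

because $K_1^{-2s}\le r^{1/2}$ and $n^{-1}\le r^{3/2}$.

Expand the quadratic function $\widehat R-R$ about the true coefficients:

$$(\widehat R-R)(\mu+h)-(\widehat R-R)(\mu)=\sum_j\lambda_jh_jZ_j+\sum_{j,j'}\lambda_j\lambda_{j'}h_jh_{j'}Z_{jj'}.$$

Given folds 1–5, each $Z_j$ and $Z_{jj'}$ is a sum of at most two centered statistics of the form in (15). Their weights are $I(z=k)e_{kj}(y)$ or $I(z=k)\{S_k^\mu(y)-\widehat m_k(w)\}$, which are uniformly bounded. By (23) and Lemma 1(c), their second moments are $O(r^3)$.

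Define

$$T_1^2=\sum_j\lambda_j^2j^{3/4}Z_j^2,\qquad T_2^2=\sum_{j,j'}\lambda_j^2\lambda_{j'}^2(jj')^{3/4}Z_{jj'}^2.$$

Then $ET_1^2+ET_2^2\lesssim r^3$. Simultaneously for all $h$, the expansion above is bounded in absolute value by $T_1\|h\|_*+T_2\|h\|_*^2$.

Let $\mathcal G$ be the event that $T_2\le r/8$ in both groups. Markov's inequality gives $\Pr(\mathcal G^c)\lesssim r$. Since $R$ is convex, the criterion in (8) is strictly convex on $\mathcal G$. Comparing its values at $\widetilde\mu=\mu+h$ and at $\mu$ gives

$$R(\widetilde\mu)+r\|\widetilde\mu-\widehat\mu\|_*^2\le R(\mu)+r\|\widehat\mu-\mu\|_*^2+T_1\|h\|_*+\frac r8\|h\|_*^2.$$

Now use

$$\|\widetilde\mu-\widehat\mu\|_*^2\ge\tfrac12\|h\|_*^2-\|\widehat\mu-\mu\|_*^2,\qquad T_1\|h\|_*\le\frac r8\|h\|_*^2+\frac{2T_1^2}r.$$

On $\mathcal G$ we obtain

$$R(\widetilde\mu)+\frac r4\|h\|_*^2\le R(\mu)+2r\|\widehat\mu-\mu\|_*^2+\frac{2T_1^2}r.$$

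By (20) and (24), the right side has expectation $O(r^2)$. ∎

### 2.4. Bias

Put $\Psi_k=\sum_{j\le n}\lambda_j\widetilde\mu_{1-k,j}\mu_{kj}$, the counterfactual mean of $\widetilde S_k$. Then

$$\Psi_1+\Psi_0-\sum_{j\le n}\lambda_j\widetilde\mu_{1j}\widetilde\mu_{0j}
=\sum_{j\le n}\lambda_j\mu_{1j}\mu_{0j}-\sum_{j\le n}\lambda_j(\widetilde\mu_{1j}-\mu_{1j})(\widetilde\mu_{0j}-\mu_{0j}).$$

By (16), (17) and Lemma 2, this differs from $\delta$ by $O(r)$ in mean absolute value on $\mathcal G$.

Fix $k$, and write $q$ and $u$ for the functions in (18) at $\nu=\widetilde\mu_{1-k}$. Lemma 2 gives $E(1_{\mathcal G}\|u\|_\infty^2)\lesssim r$. Given folds 1–7, the mean of $\widetilde a$ is

$$\bar a=\widehat a+\Pi_{K_1}\xi+(\Pi_{K_2}\xi)(\Pi_{K_2}\zeta).$$

Since $\Psi_k=\int f\widehat m+\int aq$, we have

$$\mathbb P_{10}\widetilde\varphi_k-\Psi_k=(\mathbb P_{10}-P)\widetilde\varphi_k+\langle\widetilde a-\bar a,q\rangle-\langle a-\bar a,q\rangle.\tag{25}$$

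By (6), the last inner product is $B_1+B_2+B_3$, where

$$B_1=\langle\xi-\Pi_{K_1}\xi,q\rangle,\qquad 
B_2=\langle\xi\zeta-(\Pi_{K_2}\xi)(\Pi_{K_2}\zeta),q\rangle,\qquad 
B_3=\langle\zeta^2(a-\widehat a),q\rangle.$$

We show that $E(1_{\mathcal G}|B_l|)\lesssim r$ for each $l$.

*First term.* For every $K$, orthogonality and (13) give

$$|\langle\xi-\Pi_K\xi,q\rangle|\lesssim K^{-s}\|(I-\Pi_K)(pv)\|+K^{-s}\|u\|_\infty.\tag{26}$$

If $s\ge1/4$, take $K=K_1$. In this case $E\|u\|_\infty\lesssim\varepsilon$, so (22) and Lemma 1(c) give the claim.

If $s<1/4$, take $K=K_0$. Since $K_0^{-s}\le\varepsilon\le r^{1/2}$, the expectation of (26) on $\mathcal G$ is $O(r)$. The remaining scales contribute

$$\Big|\sum_{\ell_1<\ell\le\ell_0}\langle D_\ell\xi,D_\ell q\rangle\Big|
\lesssim\sum_\ell2^{-\alpha\ell}\|D_\ell q\|
\le\Big(\sum_\ell\tau_\ell^{-1}\Big)^{1/2}R(\widetilde\mu_{1-k})^{1/2}.$$

The sum of $\tau_\ell^{-1}$ is at most 4, so Lemma 2 gives the claim.

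*Second term.* Put $\xi'=\xi-\Pi_{K_2}\xi$ and $\zeta'=\zeta-\Pi_{K_2}\zeta$. Then $B_2=\langle\xi'\zeta+\zeta'\xi-\xi'\zeta',\,p(v+u)\rangle$. Use orthogonality and apply (13) to $(p\zeta)v$ and $(p\xi)v$. This gives

$$|B_2|\lesssim K_2^{-2s}(\|v\|+\|u\|_\infty)+K_2^{-s-t}(\Delta_p+K_2^{-s})+K_2^{-s}\Delta_p\|u\|_\infty.$$

By the Cauchy–Schwarz inequality and Lemma 1, its expectation on $\mathcal G$ is

$$\lesssim K_2^{-2s}\varepsilon_m+K_2^{-s-t}\varepsilon_p+\varepsilon_p^2r^{1/2}\lesssim r.$$

*Third term.* Hölder's inequality gives $|B_3|\lesssim\Delta_p^3(\|v\|+\|u\|_\infty)$. Its expectation on $\mathcal G$ is $O\{\varepsilon_p^3(\varepsilon_m+r^{1/2})\}=O(r)$.

### 2.5. Variance and asymptotic normality

Condition on folds 1–7, and put $Q=1+\|\widetilde\mu_{1-k}-\mu_{1-k}\|_*$. Then $\|\widetilde S_k-\widehat m_k\|_\infty\lesssim Q$.

By (14) and the independence of folds 8 and 9,

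$$E\|\widetilde a\|^2\lesssim1+K_1/n+K_2^2/n^2.$$

The first term in (25) therefore has conditional second moment $O\{Q^2(n^{-1}+r^2)\}$.

For the second term, apply (14) to fold 8 given fold 9, and then to fold 9. This gives

$$E\langle\widetilde a-\bar a,q\rangle^2\lesssim\frac{\|q\|^2}{n}\Big(1+\frac{K_2}n\Big)\lesssim Q^2(n^{-1}+r^2).\tag{27}$$

We have $E(1_{\mathcal G}Q)\lesssim1$. Over all rotations, the exceptional events have probability $O(r)$, and the truncated estimator has error at most one. Its risk is thus $O(n^{-1/2}+r)$, which proves the upper bound in (10).

Under the conditions of Theorem 2, $\rho>1/2$. Hence $r=o(n^{-1/2})$ and $K_1=K_2=o(n)$. By (14) and (19), $\|\widetilde a-a\|=o_p(1)$. By (21) and Lemma 2, $\|v\|$, $\|q\|$ and the uniform error of the adjusted scores are also $o_p(1)$.

Consequently the second term in (25) is $o_p(n^{-1/2})$, by the first inequality in (27). Moreover, $\widetilde\varphi_1+\widetilde\varphi_0$ converges in probability to $\varphi+2\delta$ in $L^2(P)$. By conditional Chebyshev, (9) equals

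$$\delta+\mathbb P_{10}\varphi+o_p(n^{-1/2}).$$

Averaging the rotations proves the expansion. Conditional Markov gives the same convergence in the empirical $L^2$ norm of the last fold, and hence consistency of $\widehat\sigma^2$. All the bounds are uniform over $\mathcal W$. ∎

## 3. Proof of the lower bounds and of Proposition 1

In (11), choose the $K\ge n$ signs independently and uniformly. The cube memberships of the observations have the same law for every $T$. Given these memberships, different cubes are independent under the mixture.

In a cube containing $l$ observations, the density relative to the uniform law is

$$\mathcal L_l(T)=\frac12\prod_{i=1}^l(1+B_iT_i)+\frac12\prod_{i=1}^l(1-B_iT_i)\ge2^{-l}.$$

Here $B_i$ and $T_i$ are the values of the rescaled bump and of $T$ at observation $i$. For $l\le1$, this density equals one.

Suppose that $|\mathcal L_l(T)-\mathcal L_l(T')|\le C^l\Delta$ for all $l$. Bound the Kullback–Leibler divergence in each cube by the chi-squared divergence. The divergence between the two mixtures is then at most

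$$K\sum_{l\ge2}\frac{(n/K)^l}{l!}(2C^2)^l\Delta^2\lesssim\frac{n^2\Delta^2}K.\tag{28}$$

If this is at most $1/2$, Pinsker's and Le Cam's inequalities bound the minimax risk below by one quarter of the difference between the two values of $\delta$. Below, $c_0$ is a sufficiently small constant.

*Third term of (10).* Only $s<1/6$ needs consideration. Compare $T_0$ with $T_\eta$ from Section 5, taking

$$K\asymp n^{2/(1+2s)},\qquad \eta=c_0K^{-s}.$$

Condition (2) holds, and (12) shows that all these laws lie in $\mathcal W$ with constant $m_0,m_1$. Since $\|T_\eta-T_0\|_\infty\lesssim\eta$, we may take $\Delta=\eta$. Then (28) is $O(c_0^2)$. The effects differ by

$$|\kappa|A^2\asymp n^{-4s/(1+2s)}.$$

For Proposition 1, instead keep $\eta>0$ small and fixed, and take $K$ to be a large multiple of $n^2$.

*Second term of (10).* Only $s+t<1/2$ needs consideration. We adapt the construction for means in [9]. Take

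$$T^\pm=\eta(2z-1)\pm\theta z\chi(y),\qquad \eta=c_0K^{-s},\quad\theta=c_0K^{-t},\quad K\asymp n^{2/(1+2s+2t)}.$$

Then $g(w,w')=1/2\mp\theta b_1(w)$, so these laws lie in $\mathcal B$. Their effects are $1/2\pm\theta A$.

Every monomial of $\mathcal L_l(T^\pm)$ has even total degree in $(\eta,\theta)$. Those surviving in the difference have odd degree in $\theta$, and therefore also in $\eta$. We may thus take $\Delta=\eta\theta$ in (28), which becomes $O(c_0^4)$. The effects differ by a quantity of order $n^{-2(s+t)/(1+2s+2t)}$.

*First term of (10).* Take $f=1$, $\pi=1/2$ and outcomes independent of the covariates. Give the control outcome density 1 and the treated outcome density $1\pm c_0n^{-1/2}\chi$. The two product laws have divergence $O(c_0^2)$, and the effects differ by $2c_0n^{-1/2}$. Both laws have constant $g$.

This completes Theorem 1 and Proposition 1. The last two constructions also prove the lower bounds in Theorem 3. ∎

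## 4. Proof of the upper bound in Theorem 3

Suppose that $s+t\ge1/2$. We combine pairwise IPW with the series expansion of an inverse Gram operator that underlies [10]. We use the original outcomes and a fixed number of folds, with a new fold for each empirical quantity.

Construct $\widehat p_k$ as before. Since $\widehat p_k-p_k\in H^\alpha(2L)$, its supremum norm is at most a constant times a fixed positive power of its $L^6$ norm. By (19), there is a fixed integer $J$ such that

$$E\|\widehat p_k-p_k\|_\infty^J\lesssim n^{-1/2}.\tag{29}$$

Condition on these estimators and fix $k$. Put $\Pi=\Pi_K$ with $K\asymp n$. On the range of $\Pi$, define

$$G\phi=\Pi(p\phi),\qquad \widehat G\phi=\Pi(\widehat p\phi),\qquad 
G_j\phi=\mathbb P^{(j)}\{I(z=k)\Pi(\cdot,w)\phi(w)\},$$

where the $\mathbb P^{(j)}$ are averages over new folds. Define

$$U_0=\widehat G^{-1}\mathbb P^{(0)}\Pi(\cdot,w),\qquad U_j=(I-\widehat G^{-1}G_j)U_{j-1},\qquad U=\sum_{j=0}^{J-1}U_j.$$

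The conditional mean of $U$ is

$$\bar U=a_K-(I-\widehat G^{-1}G)^Ja_K,\qquad a_K=G^{-1}\Pi f.$$

Here $a_K$ is the $L^2(p)$ projection of $a$ onto the range of $\Pi$, and $\|I-\widehat G^{-1}G\|_{\rm op}\lesssim\|\widehat p-p\|_\infty$. For every $b\in H^\beta(C)$, orthogonality therefore gives

$$\Big|\int(p\bar U-f)b\Big|\lesssim n^{-s-t}+\|\widehat p-p\|_\infty^J.\tag{30}$$

We next show by induction that

$$\operatorname{Var}\langle\phi,U_j\rangle\lesssim\|\phi\|^2/n,\qquad \sup_wEU_j(w)^2\lesssim1.\tag{31}$$

The operators $G$ and $\widehat G^{-1}$ act separately on each cube and are uniformly bounded in both $L^2$ and $L^\infty$. Hence $EU_j$ is bounded. The second inequality in (31) then follows from the first by taking $\phi=\Pi(w,\cdot)$.

For $j=0$, the first inequality follows from (14). For $j\ge1$, the variance given $U_{j-1}$ is at most

$$\frac Cn\int(\widehat G^{-1}\Pi\phi)^2U_{j-1}^2,$$

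and the conditional mean is $\langle\phi,(I-\widehat G^{-1}G)U_{j-1}\rangle$. The induction hypothesis bounds both contributions, proving (31).

On a further fold, let $\widehat F_k$ be the empirical measure of the outcomes with weights $I(z=k)U(w)$. By (31), for every bounded $e$,

$$E\|\widehat F_k\|_{\rm TV}^2\lesssim1,\qquad \operatorname{Var}\int e\,d\widehat F_k\lesssim\|e\|_\infty^2/n.\tag{32}$$

Use disjoint folds for the two groups, and set

$$\widehat\delta_{\mathcal B}=\iint I(y\le y')\,d\widehat F_1(y)\,d\widehat F_0(y').$$

Conditioning on $\widehat F_0$ and applying (32) shows that its variance is $O(1/n)$. Its mean is the integral of $g$ against $p_1\bar U^{(1)}\otimes p_0\bar U^{(0)}$, where the superscript indicates the group.

Apply (30) in group 1 with $b=m_1$, and in group 0 with

$$b(w')=\int g(w,w')p_1(w)\bar U^{(1)}(w)\,dw.$$

The latter function lies in $H^\beta(C)$ by the between-subject assumption. By (29), the expected absolute conditional bias is $O(n^{-1/2})$. Therefore $E|\widehat\delta_{\mathcal B}-\delta|\lesssim n^{-1/2}$, uniformly over $\mathcal B$. ∎
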